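# Logit learning with committed players under arbitrary matching and learning rates: a factor-two bound for generic games and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when committed players, who follow the logit quantal response equilibrium near a strict Nash equilibrium of a finite two-player game, are certain to pass it on to logit learners who observe foregone payoffs. Let $p^*$ be the critical probability of learners meeting one another below which, at high precision, they converge almost surely for every matching structure and all admissible learning rates. These rates may differ across players and over time. Let $d$ be the probability at which the game induced among learners ceases to be dominance solvable, which is computable in polynomial time. We prove that $d\le p^*$ in every game, that $p^*\le 2d$ in generic games, and that neither constant can be improved. We then prove that, for each fixed rational $p\in(0,1]$, it is undecidable from the payoffs whether $p^*\ge p$. Moreover, no effectively given family of polynomial conditions on the payoffs describes this property, even for almost all games.

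*Keywords:* Adaptive learning; committed players; iterated dominance; matching networks; undecidability

*JEL classification:* C72; D83; D85

## 1 Introduction

A convention lasts only if newcomers pick it up. Newcomers learn from established members of society, who no longer adjust their behaviour, but they also learn from each other. How much contact with established members guarantees that the convention is transmitted?

Funai (2023) formulates this question for logit learners with general matching probabilities and player-specific learning rates. In symmetric $2\times2$ coordination games, that paper finds the threshold. For larger games, it gives a contraction condition for convergence and shows that transmission can fail if the game induced among learners has a second strict equilibrium. Either test can miss the true threshold by an arbitrarily large factor. Two questions therefore remain: (i) which feature of a game governs the threshold; and (ii) whether there is an exact condition on payoffs, as in the $2\times2$ case.

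In this paper, we answer both for the same kind of guarantee: almost sure convergence at high precision, whatever the matching structure and the learning rates. Let $p^*$ be the supremum of the probabilities with which learners may meet one another while this guarantee holds.

We first show that iterated dominance governs $p^*$. Let $d$ be the probability at which the induced game ceases to be dominance solvable. That $p^*\ge d$ follows from the reasoning of Milgrom and Roberts (1991). Our first main result is a converse: in every generic game, however many actions it has,
$$d\le p^*\le 2d .$$
Both constants are best possible. The factor two arises because a meeting affects both participants, whereas the justification of one action by another runs in only one direction.

We then show that no algorithm provides an exact condition. For each fixed rational $p\in(0,1]$, deciding whether $p^*\ge p$ is at least as hard as the halting problem. Consequently, no finite test in terms of Nash equilibrium, correlated equilibrium, rationalisability or potentials that can be written effectively as polynomial inequalities is exact, even for almost all games.

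Our convergence results cover all admissible learning rates. Our non-convergence results use deterministic rates of order $1/n$ whose ratios across players change over time. We do not claim the upper bound or undecidability when all players must use identical rates.

Section 2 presents the model and two simple cases. Section 3 gives the factor-two bound, and Section 4 the impossibility results. Section 5 reviews the literature and Section 6 concludes. Proofs are in the appendices.

## 2 The model and the simplest cases

There are two types of players, with disjoint finite action sets $S_1$ and $S_2$. A player who chooses $a$ against $b$ receives $\pi(a,b)$. A *belief* is a distribution over the other type's actions, and functions of actions are extended linearly to beliefs. We fix a strict Nash equilibrium $s^*$, and also write $s^*$ for either of its actions and for the point mass on that action. Distances are in the maximum norm.

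A *population* is a finite set of players of the two types, each adaptive or committed, together with matching probabilities. In each period $n\ge0$, independently of the past, one pair $\{i,j\}$ of opposite types is drawn, with probability $p_{i,j}=p_{j,i}$. For each adaptive $i$, let $p_i=\sum_jp_{i,j}>0$ and $w_{i,j}=p_{i,j}/p_i$. Put
$$p_{\max}=\max_{i\text{ adaptive}}\ \sum_{j\text{ adaptive}}w_{i,j}.$$

Adaptive player $i$ has an assessment $Q_{n,i,a}$ of each action $a$. Her mixed action $x_{n,i}$ gives $a$ a probability proportional to $\exp(\sigma Q_{n,i,a})$, where $\sigma$ is the precision. Choices are independent given the past. If she is matched and her opponent chooses $b$, she updates every assessment by
$$Q_{n+1,i,a}=Q_{n,i,a}+\lambda_{n,i}\big(\pi(a,b)-Q_{n,i,a}\big).$$
Otherwise her assessments do not change. The learning rates $\lambda_{n,i}\in[0,1]$ are *admissible* if they are determined by the history before period $n$ and, almost surely,
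$$\sum_n\lambda_{n,i}=\infty,\qquad\sum_n\lambda_{n,i}^2<\infty .$$

Each committed player follows her type's part of $x^*_\sigma$, the logit quantal response equilibrium (LQRE) near $s^*$ specified in Lemma 1. *Learning converges* if every $x_{n,i}$ tends to the corresponding part of $x^*_\sigma$.

For the analysis, let $\alpha_{n,i}=p_i\lambda_{n,i}$ and $y_{n,i}=\sum_jw_{i,j}x_{n,j}$, and define beliefs by $z_{0,i}=s^*$ and
$$z_{n+1,i}=(1-\alpha_{n,i})z_{n,i}+\alpha_{n,i}y_{n,i}.\tag{1}$$
Let $\gamma>0$ be the smallest loss from a unilateral deviation from $s^*$. For each type, let $\mathcal B$ be the set of vectors within $\gamma/3$ of $\pi(\cdot,s^*)$.

**Lemma 1.** For all $\sigma$ above a bound depending only on the game:

(a) There is a unique LQRE $x^*_\sigma$ whose payoff vectors lie in $\mathcal B$. Its distance from $s^*$ is $O(e^{-\sigma\gamma/3})$.

(b) Almost surely, $Q_{n,i}-\pi(\cdot,z_{n,i})\to0$ for each adaptive $i$.

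(c) Almost surely, if all assessment vectors eventually stay in $\mathcal B$, then learning converges.

*Proof.* See Appendix A. □

**Definition 1.** A level $p\in[0,1]$ is *safe* if there is $\bar\sigma$ such that learning converges almost surely for every $\sigma>\bar\sigma$, every population with $p_{\max}\le p$, all admissible rates and all initial assessments. The *critical probability* $p^*$ is the supremum of the safe levels.

To show that a level is not safe, we use a deterministic object. A *profile* assigns a pure action to each adaptive player and $s^*$ to each committed player. In a *revision step*, some adaptive players of one type switch to their best replies to the current profile, with player $i$ weighting her opponents by $w_{i,j}$. These best replies must be unique, and may equal the current actions.

A *revision cycle* is a finite sequence of revision steps in which every adaptive player revises, and which leads from a profile other than all-$s^*$ back to that profile.

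**Proposition 1.** Suppose that a population has a revision cycle. Then there are $\eta>0$ and deterministic rates with $\eta/(n+1)\le\lambda_{n,i}\le1/(n+1)$ such that, for all large $\sigma$ and all initial assessments, learning fails to converge with positive probability.

*Proof.* See Appendix B. □

The population and rates here do not depend on $\sigma$. Our results therefore also hold if $\bar\sigma$ in Definition 1 may depend on them.

The simplest case is a symmetric $2\times2$ coordination game. Suppose that deviating from $s^*$ costs $A$ and deviating from the other strict equilibrium costs $B$. If two learners each meet the other with conditional probability above $A/(A+B)$, staying at the other equilibrium is a revision cycle. This is the threshold in Funai (2023).

With more actions, failure needs no second equilibrium. Take rock–paper–scissors with stakes $K>1$, and add an action $s^*$ that wins $1$ from each of the other three and draws with itself. This zero-sum game has $s^*$ as its only equilibrium. Yet if two learners each meet the other with conditional probability above $1/K$, alternating best replies cycle through rock, paper and scissors. Hence $p^*\le1/K$.

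## 3 General games: iterated dominance and a factor of two

For a set $R$ of non-equilibrium actions, let $Y_p(R)$ be the set of beliefs, of either type, that are supported on $R$ and $s^*$ and give $s^*$ probability at least $1-p$. A nonempty $R$ is *self-justifying at level $p$* if each $a\in R$ is a best reply to some belief in $Y_p(R)$.

**Definition 2.** The *dominance threshold* $d$ is the least $p\in[0,1]$ at which a self-justifying set exists. If there is none, $d=1$.

Consider the induced game of Funai (2023), with payoffs $p\,\pi(a,b)+(1-p)\pi(a,s^*)$. In a two-player game, an action is never a best reply exactly when a mixed action strictly dominates it (Pearce, 1984). Thus no set is self-justifying at level $p$ exactly when the induced game is solvable by iterated strict dominance.

For rational payoffs, $d$ can be computed in polynomial time. Start with the set $R$ of all non-equilibrium actions. For each $a\in R$, a linear programme gives the least $p$ at which $a$ is a best reply to a belief in $Y_p(R)$, taken as $\infty$ if there is none. Record the largest of these values, delete an action attaining it, and repeat.

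Each finite recorded value is a level at which the current set is self-justifying. Conversely, if a set is self-justifying at level $p$, the value recorded when its first member is deleted is at most $p$. So $d$ is the smallest recorded value, capped at $1$.

Write each type's payoff matrix with her own actions as rows, and append a column of ones. The game is *generic* if all square submatrices of these two matrices are nonsingular. Generic games form an open dense set of full measure.

**Proposition 2.** (i) In every game, every $p<d$ is safe. (ii) In a generic game, if $2d<p\le1$, some population with $p_{\max}<p$ has a revision cycle. Hence $d\le p^*\le2d$ in every generic game.

*Proof.* See Appendix C. □

For (ii), we arrange learners in layers around a ring. A self-justifying set can be copied from each layer to the next. Contacts with the layer behind require a share of about $d$, and contacts with the layer ahead require at most as much again. If the layers left behind cannot be returned to $s^*$, convergence already fails. If they can, the copying travels around the ring forever.

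In the pure coordination game with $m$ actions and identity payoff matrix, Propositions 1 and 2 give $p^*=d=1/2$. The sufficient condition in Funai (2023, Proposition 4) requires $p_{\max}<1/(2m-2)$. In the zero-sum example, $p^*=d=1/K$, although no induced game has a second equilibrium.

**Proposition 3.** There are generic games with $p^*=d$. For every $\varepsilon>0$, there are generic games with $p^*>(2-\varepsilon)d$.

*Proof.* See Appendices D and E. □

## 4 The impossibility of an exact condition

Proposition 3 might suggest that a finer solution concept determines $p^*$ exactly. The next result rules out every such test that an algorithm could carry out.

**Proposition 4.** Fix a rational $p\in(0,1]$. From any Turing machine one can effectively construct a finite two-player game with rational payoffs and a strict Nash equilibrium $s^*$ such that:

(i) if the machine halts on blank input, some population with $p_{\max}<p$ has a revision cycle, so that $p^*<p$;

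(ii) if it does not halt, $p$ is safe.

Hence it is undecidable whether $p^*\ge p$, and whether $p$ is safe.

*Proof.* See Appendices D and F. □

The difficult part is (ii). The population is arbitrary, and strict incentives always tolerate a few wrongly connected players. Such players could produce a false report that the machine has halted.

We therefore make tolerance costly. To tolerate errors, a player must be matched more often with players ahead of her in the computation than with those behind her. These surpluses sum to zero, so someone must run a deficit, and only reports of halting can finance it. We show that false reports never raise enough to pay for the errors that produce them.

The constructed games have payoff ties. Nevertheless, ignoring a null set of games does not yield a formula.

**Proposition 5.** Fix a rational $p\in(0,1]$. There is no algorithm which, given $|S_1|$ and $|S_2|$, outputs a finite Boolean combination of polynomial inequalities in the payoffs, with rational coefficients, that agrees with "$p^*\ge p$" for almost every game of that size in which $s^*$ is a strict equilibrium.

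*Proof.* See Appendix G. □

By quantifier elimination, this covers effectively given formulae built from arithmetic operations, maxima, minima, linear programmes, and quantifiers over mixed or correlated strategies.

## 5 Literature review

The model, the induced game and the question come from Funai (2023). Committed players also appear in Sandholm (2012) and Block et al. (2019), under different dynamics. Fudenberg and Takahashi (2011) study stochastic fictitious play with heterogeneous beliefs. Lemma 1 uses standard stochastic approximation arguments, as in Tsitsiklis (1994). Proposition 1 adapts to cycles the lock-in reasoning of Benaïm and Hirsch (1999) and Borkar (2008).

Milgrom and Roberts (1991) show that adaptive learning eliminates iteratively dominated actions, and Proposition 2(i) is their argument in this setting. Moulin (1984) relates dominance solvability to Cournot stability, and Nisan et al. (2008) give conditions for convergence of asynchronous best replies. We know of no earlier converse that holds within a constant factor for all generic finite two-player games. The counting behind our factor two resembles that behind the threshold $1/2$ in Kajii and Morris (1997) and Morris (2000).

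Several hardness results concern a given dynamical system. Engelberg et al. (2013) prove that guaranteed convergence is undecidable in a general model of asynchronous best responses. Jaggard et al. (2017) prove PSPACE-hardness when players see current actions. Andrade et al. (2022) prove that reachability is undecidable for replicator dynamics. In Proposition 4, only the two-player game is given, and convergence must be established for every population and initial condition. This is closer in form to the undecidability of nilpotency for cellular automata (Kari, 1992), except that no lattice is imposed.

Our construction borrows two known devices: a clock modulo three for asynchronous computation (Nakamura, 1974), and the potential argument for threshold dynamics with symmetric weights (see Goles and Olivos, 1980).

## 6 Conclusion

When convergence must hold for all matching structures and learning rates, iterated dominance determines the critical probability within a sharp factor of two in generic games. No algorithm decides in all games whether a given level of contact with committed players is enough.

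Two questions remain open. One is what happens when all players use identical rates. The other is whether $p^*$ can be approximated to arbitrary accuracy, which Proposition 4 does not exclude.

## Appendix A Proof of Lemma 1

(a) On $\mathcal B$, action $s^*$ leads by at least $\gamma/3$. The logit choice is therefore within $O(e^{-\sigma\gamma/3})$ of $s^*$, and its derivatives are $O(\sigma e^{-\sigma\gamma/3})$. Consider the map sending an assessment vector to the opponent's payoff vector against the resulting logit choice. For large $\sigma$, it maps $\mathcal B$ into the opponent's $\mathcal B$ with Lipschitz constant at most $1/2$. Banach's theorem gives a unique fixed pair $q^*$ of payoff vectors, which defines $x^*_\sigma$.

(b) Omit $i$ and put $e_n=Q_n-\pi(\cdot,z_n)$. Then $e_{n+1}=(1-\alpha_n)e_n+\lambda_nM_n$, where the $M_n$ are bounded martingale differences. Hence
$$e_n=e_N\prod_{l=N}^{n-1}(1-\alpha_l)+\sum_{k=N}^{n-1}\lambda_kM_k\prod_{l=k+1}^{n-1}(1-\alpha_l).$$
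The first term tends to zero. The products in the second term increase with $k$ and lie in $[0,1]$, so summation by parts bounds that term by
$$2\sup_{m\ge N}\Big\|\sum_{k=N}^m\lambda_kM_k\Big\|.\tag{2}$$
Since $\sum\lambda_k^2<\infty$, the martingale $\sum\lambda_kM_k$ converges almost surely. Thus (2) vanishes as $N\to\infty$.

(c) Let $\Delta$ be the largest value of $\limsup_n\|Q_{n,i}-q^*\|$ over adaptive players, using each player's part of $q^*$. By (1), part (b) and the Lipschitz bound, $\Delta\le\Delta/2$. So $\Delta=0$. □

## Appendix B Proof of Proposition 1

Let the cycle have $m$ steps, and extend it periodically in both directions. Let $I_t$ be the set of revisers at step $t$, and $s^t$ the profile after that step. Let $v_i^t$ be the payoff vector that $i$ faced at her latest revision up to and including step $t$. Choose $\varepsilon\in(0,1)$ such that $s_i^t$ leads by at least $7\varepsilon$ in $v^t_i$, for all $i$ and $t$.

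Put $K=1+\max|\pi|$. Choose an integer $H>2$, and then $\eta\in(0,1)$, such that
$$2K(H/2)^{-p_i}\le\varepsilon/2\ \text{ for all adaptive } i,\qquad 2K\eta m\log H\le\varepsilon .$$
*Block* $t\ge1$ consists of the periods $H^{t-1}\le n<H^t$. In block $t$, set $\lambda_{n,i}=1/(n+1)$ for $i\in I_t$, and $\lambda_{n,i}=\eta/(n+1)$ otherwise. Set $\lambda_{0,i}=1$. The sum of $1/(n+1)$ over a block lies between $\log(H/2)$ and $\log H$.

*Reaching the cycle.* Write $v_i^0=\pi(\cdot,\zeta_i)$ for a belief $\zeta_i$. Consider an artificial process in which, whenever adaptive $i$ is matched, her opponent's action is drawn from $\zeta_i$. The proof of Lemma 1(b) gives $Q_{n,i}\to v^0_i$ almost surely in this process. Every finite history it can generate has positive probability in the true process, because logit choices have full support. So for all large $N$, with positive probability, $\|Q_{N,i}-v_i^0\|\le\varepsilon$ for all $i$. Take $N=H^{t_0}$, with $t_0$ a large multiple of $m$, and condition on this event.

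*Controlling the noise.* Let $U_{N,i}=Q_{N,i}$ and
$$U_{n+1,i}=(1-\alpha_{n,i})U_{n,i}+\alpha_{n,i}\pi(\cdot,y_{n,i}).$$
Both $Q$ and $U$ stay bounded by $K$, and their difference is bounded by (2). By Doob's inequality, if $N$ is large, then with conditional probability at least $1/2$ we have $\|Q_{n,i}-U_{n,i}\|\le\varepsilon$ for all $i$ and all $n\ge N$. Work on this event.

*Following the cycle.* We claim that at the end of each block $t>t_0$, the vector $U_i$ is within $\varepsilon$ of $v_i^t$ for every $i\in I_t$. Suppose that this holds for earlier blocks.

A player $j\notin I_t$ has used the small rates for at most $m$ blocks since her last revision or since $N$. In that time $U_j$ has moved by at most $\varepsilon$. Throughout block $t$, therefore, $Q_j$ is within $3\varepsilon$ of $v_j^{t-1}$, and she chooses $s_j^{t-1}$ with probability $1-O(e^{-\sigma\varepsilon})$.

All adaptive opponents of $i\in I_t$ are outside $I_t$. So for large $\sigma$, the vector $\pi(\cdot,y_{n,i})$ is within $\varepsilon/2$ of $v^t_i$ throughout the block. At its end, the weight remaining on the starting value of $U_i$ is at most $(H/2)^{-p_i}$. This proves the claim.

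Thus play is close to $s^0$ at the end of every $m$-th block. Since $s^0$ is not all-$s^*$, learning does not converge. □

## Appendix C Proof of Proposition 2

### C.1 Part (i)

Let $R^0$ contain all non-equilibrium actions. Let $R^{k+1}$ contain those that are best replies to a belief in $Y_p(R^k)$. These sets decrease, and a nonempty limit would be self-justifying. Since $p<d$, some $R^K$ is empty.

By compactness, there is $\delta\in(0,\gamma/3)$ with the following property for every $k<K$. If $q$ is within $\delta$ of $\pi(\cdot,Y_p(R^k))$, every non-equilibrium action outside $R^{k+1}$ is at least $\delta$ below the maximum of $q$.

We show by induction that, for large $\sigma$, every $Q_{n,i}$ eventually stays within $\delta$ of $\pi(\cdot,Y_p(R^k))$. In late periods, every player gives total probability $O(e^{-\sigma\delta})$ to the non-equilibrium actions outside $R^k$. This is trivial for $k=0$, and otherwise follows from the induction hypothesis.

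Since $p_{\max}\le p$, each $y_{n,i}$ is then within $O(e^{-\sigma\delta})$ of $Y_p(R^k)$, which is convex for each type. Equation (1) and Lemma 1(b) complete the step. The required bound on $\sigma$ depends only on the game and $p$.

For $k=K$, the only belief left is $s^*$, and Lemma 1(c) gives convergence.

### C.2 Part (ii)

*Step 1: strict justification.* Let $R$ be self-justifying at level $d<p/2$. Take $a\in R$ and a belief $z\in Y_d(R)$ to which it is a best reply. Let $J$ be the support of $z$ and $I$ the set of best replies to $z$.

If $|I|>|J|$, then $|J|+1$ rows from $I$, with the columns $J$ and the column of ones, form a singular matrix. So $|I|\le|J|$, and by genericity the $I\times J$ payoff submatrix has full row rank. Hence some vector $h$ supported on $J$ has $\pi(a,h)=1$ and $\pi(a',h)=0$ for the other $a'\in I$.

Normalising $z+\varepsilon h$ for small $\varepsilon>0$ gives a belief $z_a$ with support $J$. Action $a$ is the unique best reply to $z_a$, and $z_a(R)<p/2$.

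Put $P(a,b)=z_a(b)$ for $a,b\in R$. Every row sum is positive, because $s^*$ is strict. Replacing $R$ by a closed communicating class, we may assume that $P$ is irreducible. By the Perron–Frobenius theorem, there is a positive vector $\nu$ with $\nu P=\rho\nu$, where $\rho<p/2$.

*Step 2: rings and segments.* The *ring* of length $L\ge3$ has an adaptive player $(k,a)$, of the type of $a$, for each $k\in\mathbb Z/L\mathbb Z$ and $a\in R$. The players with a given $k$ form *layer* $k$.

Give the pair $\{(k,a),(k-1,b)\}$ the weight $\nu_aP(a,b)$. The total weight joining $(k,a)$ to adaptive players is then $\nu_a(z_a(R)+\rho)<p\nu_a$. Join her to a committed player so that her total weight is $\nu_a$. Matching probabilities are proportional to weights, so $p_{\max}<p$.

A layer is *loaded* if each $(k,a)$ in it plays $a$, and *empty* if all its players play $s^*$. If layer $k-1$ is loaded and layer $k+1$ is empty, player $(k,a)$ faces exactly $z_a$. Therefore:

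(∗) If layer $k-1$ is loaded and layer $k+1$ is empty, revising layer $k$ loads it.

Now increase the weights on committed players slightly, by amounts depending only on $a$. This preserves (∗) and $p_{\max}<p$. By genericity, different actions of a type earn different payoffs against $s^*$. So for each assignment of actions to a player's neighbours, only finitely many values of her committed weight produce a tie. Avoiding these values makes all best replies unique, at all profiles and for all $L$.

A *segment* is the population formed by finitely many consecutive layers, with missing neighbours replaced by committed players. It also has unique best replies and $p_{\max}<p$. It behaves exactly like a stretch of a ring lying between two empty layers that do not revise.

*Step 3: a travelling cycle.* Suppose that no ring and no segment has a revision cycle. Since profiles are finite in number, in each of these populations any sequence of revision steps in which everyone revises infinitely often must reach all-$s^*$.

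Start the ring of length three with all layers loaded, and let the two types revise in turn. By symmetry, all layers pass through the same sequence of states. They become empty after some number $T\ge1$ of steps.

Now take $L\ge3T+4$. Say that a profile has its *front* at $k$ if layer $k$ is loaded and all layers outside $k-T,\dots,k$ are empty. From such a profile, proceed as follows.

1. Revise layers $k+1,\dots,k+2T+1$ in order. By (∗), each becomes loaded.
2. In layers $k+2,\dots,k+2T$, let the types revise in turn for $T$ steps. By induction on $t$, after $t$ steps every layer between $k+1+t$ and $k+2T+1-t$ has the same state as in the ring of length three. So layer $k+T+1$ ends empty.
3. Layers $k-T,\dots,k+T$ now lie between two empty layers. Revise them until they are all empty, which is possible by our supposition about segments.

The front is now at $k+2T+1$. Repeating this forever lets every player revise infinitely often while some layer is always loaded. This is a contradiction.

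Hence some ring or segment has a revision cycle. By Proposition 1, $p^*<p$ whenever $2d<p\le1$, so $p^*\le2d$. □

## Appendix D Games with labels

Propositions 3 and 4 use a common construction. Fix $p\in(0,1]$ and a *base game* $u$, and define the actual payoffs by
$$\pi(a,b)=\big(u(a,b)-(1-p)u(a,s^*)\big)/p.\tag{3}$$
Then $\pi(\cdot,pz+(1-p)s^*)=u(\cdot,z)$ for every belief $z$.

Some non-equilibrium actions are called *labels*. Each label $a$ has a set $C_a$ of labels of the other type. It also has finitely many *requirements*, which are functions $g$ of the opponent's action with $|g|\le4$.

Fix $\kappa\in(0,1/20]$. For each label $a$ and each of its requirements $g$, add $\lceil8/\kappa\rceil$ further actions, called *twins* of $a$. Twins are not labels, and the only remaining action of each type is $s^*$. Set
$$u(s^*,z)=0,\qquad u(a,z)=40z(C_a)-16,\qquad u(\text{twin for }(a,g),z)=u(a,z)-g(z).\tag{4}$$
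A label thus beats all its twins exactly when all its requirements are positive. From (4) we obtain:

**(H1)** Under $u$, action $s^*$ is the unique best reply to every belief giving labels total probability at most $1/4$.

In particular, $s^*$ is a strict equilibrium of $\pi$.

In each application, every label $a$ has a set $Z_a$ of beliefs, and these sets are disjoint for distinct labels of a type. Every label also has a *role*, which is a vertex of a bipartite graph whose sides correspond to the types. Write $\sim$ for adjacency. For roles $r\ne r'$ of one type, define
$$h_{r,r'}(b)=\begin{cases}\mathbb 1\{\mathrm{role}(b)\sim r'\}-\mathbb 1\{\mathrm{role}(b)\sim r\}&\text{if $b$ is a label,}\\-1&\text{otherwise.}\end{cases}$$
We will verify two further conditions.

**(H2)** If $z\notin Z_a$, at least $8/\kappa$ twins of $a$ earn at least $u(a,z)-1/\sigma$ against $z$ under $u$.

**(H3)** If $a$ has role $r'$, then $h_{r,r'}\ge3\kappa$ on $Z_a$ for every other role $r$ of that type.

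Consider any population with $p_{\max}\le p$ and any admissible rates. Put
$$\hat y_{n,i}=\sum_{j\text{ adaptive}}\frac{w_{i,j}}p\,x_{n,j}+\Big(1-\sum_{j\text{ adaptive}}\frac{w_{i,j}}p\Big)s^*,$$
and define $\hat z_{n,i}$ from $\hat y_{n,i}$ by (1). Adaptive player $i$ *shows* $a$ in period $n$ if $\hat z_{n,i}\in Z_a$. Let $V$ be the set of players who show a label in infinitely many periods.

The increments of $\hat z_{n,i}$ tend to zero. Recursion (1) also gives two *averaging facts* for any linear $f$:

- If $t<t'$ and $f(\hat z_{t,i})\le c<f(\hat z_{t',i})$, then $f(\hat y_{n,i})>c$ for some $t\le n<t'$.
- $\limsup_n f(\hat z_{n,i})\le\limsup_n f(\hat y_{n,i})$.

**Lemma 2.** Let $u$ be any base game on these actions satisfying (H1)–(H3). For $\sigma$ above a bound depending only on $u$ and $p$, the following hold almost surely.

(a) In late periods, each adaptive player's mixed action is a mixture of the label she shows, if any, and a distribution giving labels probability at most $\kappa$.

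(b) If $V$ is empty, learning converges.

(c) Each player in $V$ eventually shows labels of only one role.

*Proof.* By Lemma 1(a), Lemma 1(b) and (3), for large $\sigma$ we eventually have
$$\|Q_{n,i}-u(\cdot,\hat z_{n,i})\|<1/(2\sigma).\tag{5}$$

(a) If $i$ does not show $a$, then by (H2) and (5), at least $8/\kappa$ twins of $a$ each have probability at least $e^{-2}x_{n,i}(a)$. So $x_{n,i}(a)$ is at most $\kappa$ times the total probability of its twins. Summing over the labels not shown proves (a).

(b) By (a), every $\hat z_{n,i}$ eventually gives labels probability at most $1/4$. By (H1), compactness and (5), every player then chooses $s^*$ except with a probability exponentially small in $\sigma$. Lemma 1(b) and (c) give convergence.

(c) Suppose that in late periods $t<t'$, player $i$ shows labels of roles $r\neq r'$ respectively, and shows nothing in between. Write $h=h_{r,r'}$. Since $h_{r,r'}+h_{r',r}\le0$, (H3) gives $h(\hat z_{t,i})\le-3\kappa$, and hence $h(\hat z_{t+1,i})\le0$. Also $h(\hat z_{t',i})\ge3\kappa$. So $h(\hat y_{n,i})>2\kappa$ for some $t<n<t'$.

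Declare that the role *held* by $i$ switches from $r$ to $r'$ in this period $n$, and order simultaneous switches arbitrarily. A player who shows a label then holds its role and does not switch in that period.

Let $\Phi$ be the sum of $p_{i,j}$ over pairs in $V$ holding adjacent roles. At the switch, $\Phi$ changes by $\sum_jp_{i,j}\delta_j$. Here
$$\delta_j=\mathbb 1\{r_j\sim r'\}-\mathbb 1\{r_j\sim r\}$$
if $j\in V$ holds $r_j$, and $\delta_j=0$ if $j\notin V$.

By (a), $h(x_{n,j})\le\delta_j+2\kappa$ for every adaptive $j$. Indeed, a shown label contributes $\delta_j$, and the remaining distribution contributes at most $-1+2\kappa$. Since $h(s^*)=-1$, the inequality $h(\hat y_{n,i})>2\kappa$ forces $\sum_jp_{i,j}\delta_j>0$.

Every late switch therefore raises $\Phi$, which takes only finitely many values. □

## Appendix E Proof of Proposition 3

In a generic symmetric $2\times2$ coordination game, $d=A/(A+B)$, and Section 2 exhibits a revision cycle at every higher level. So $p^*=d$.

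For the second claim, fix $1/2<\theta<\theta'<\theta''<1$. Choose a large odd prime $q$ and a small $\kappa$ so that $k=(q+1)/2$ satisfies $k\ge3$ and
$$2\theta(1-1/k)-1\ge3\kappa .$$
The incidence graph of the projective plane of order $q$ is bipartite and $2k$-regular, and any two vertices have at most one common neighbour. Orient it along an Euler tour, so that each vertex has $k$ out-neighbours.

Apply Appendix D with $p=1$. The vertices serve as both labels and roles, and $C_a$ is the set of out-neighbours of $a$. The requirements of $a$ are $z(b)-\theta'/k$ for $b\in C_a$. Let
$$Z_a=\{z: z(b)\ge\theta/k\text{ for all }b\in C_a\}.$$

For another label $a'$ of the same type, $h_{a',a}=1$ on at least $k-1$ elements of $C_a$. So $h_{a',a}\ge2\theta(1-1/k)-1$ on $Z_a$. This gives (H3), and it also gives disjointness of the sets $Z_a$, because $h_{a,a'}+h_{a',a}\le0$. Outside $Z_a$, the twins for some requirement beat $a$ by at least $(\theta'-\theta)/k$, which gives (H2).

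Consider the belief giving $\theta''/k$ to each element of $C_a$ and the rest to $s^*$. Against it, $a$ earns more than $4$ and beats its twins, while every other action earns at most zero. Thus $d\le\theta''$. This inequality and (H1)–(H3) survive small changes in payoffs, so we may pass to a nearby generic game.

We claim that level $1$ is safe. Suppose that $V$ is nonempty. By Lemma 2(c), each $i\in V$ has a final label $a_i$. Write $i\to j$ if $i,j\in V$ and $a_j\in C_{a_i}$.

By averaging, $\hat y_{n,i}(C_{a_i})>1/2+\kappa$ in some late period. Lemma 2(a) then gives $\sum_{j:\,i\to j}p_{i,j}>p_i/2$ for every $i\in V$. But $i\to j$ and $j\to i$ cannot both hold, so
$$\sum_{i\in V}\sum_{j:\,i\to j}p_{i,j}\le\frac12\sum_{i\in V}p_i,$$
a contradiction. By Lemma 2(b), $p^*=1$. Hence $p^*/d\ge1/\theta''$, which can be made arbitrarily close to $2$. □

## Appendix F Proof of Proposition 4

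### F.1 Computation tables

We use a finite set $\mathcal C$ of symbols, some of which are *marked*, a boundary symbol $\#\notin\mathcal C$, and a map $F:(\mathcal C\cup\{\#\})^2\to\mathcal C$.

A *table* of width $\ell$ has entries $c(j,k)\in\mathcal C$ for $1\le j\le\ell$, and $c(0,k)=c(\ell+1,k)=\#$. Row $k$ is *marked* if $c(\ell,k)$ is marked. It is *correct* if
$$c(j,k)=F\big(c(j-1,k),\,c(j+1,k-1)\big)\qquad(1\le j\le\ell).$$

**Lemma 3.** From a Turing machine one can effectively construct $\mathcal C$, its marked symbols and $F$ such that:

(a) if the machine halts, then for every large $\ell$ there is a table, periodic in $k\in\mathbb Z$, with all rows correct and some row marked;

(b) if it does not halt, no run of consecutive correct rows contains two marked rows.

*Proof.* Replace the machine by one on a one-way infinite tape that never stops and never leaves the tape. The new machine simulates the old one. If that halts, it erases the tape, returns to the first square and re-enters its initial state, which is used at no other time. So it revisits its initial configuration exactly when the old machine halts.

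Write configurations over a finite alphabet $\Sigma$, whose letters record the tape symbol and, on the scanned square, the state. The initial configuration is $(\iota,\square,\square,\dots)$, where $\square$ is the blank letter. The next letter on a square is a function $G$ of the letters on its left neighbour, itself and its right neighbour. We use $\square$ to the left of the first square.

Let $\mathcal C=\Sigma^3\times\{0,1\}$, and mark the symbols whose last coordinate is $1$. Treat the first three coordinates of $\#$ as $\square$. Define $F(c,c')=(c_3,c'_1,\xi,f)$, where:

- $\xi=G(c_2,c'_1,c'_3)$ if $c'\ne\#$, and $\xi=\square$ if $c'=\#$;
- $f=1$ exactly when either $c=\#$ and $\xi=\iota$, or $c$ is marked and $\xi=\square$.

Write $\xi(j,k)$ for the third coordinate of $c(j,k)$. A correct row is marked exactly when these letters spell the initial configuration. In a correct row $k$, the first coordinate of $c(j,k)$ is $\xi(j-1,k)$. If row $k-1$ is also correct, the second coordinate is $\xi(j,k-1)$, and so
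$$\xi(j,k)=G\big(\xi(j-1,k-1),\xi(j,k-1),\xi(j+1,k-1)\big)\quad(j<\ell),\qquad\xi(\ell,k)=\square .$$

After a marked correct row, consecutive correct rows therefore follow the true computation. If the head reaches square $\ell$, it disappears for good. This proves (b).

For (a), take $\ell$ larger than every square visited by the periodic computation, and fill in the four coordinates as just described. □

### F.2 The game

The roles are the vertices of a directed graph made of two directed six-cycles with one common vertex. Its underlying graph is bipartite, and any two roles have at most one common neighbour. One vertex, other than the common one, is the *hub* role. The others are *cell* roles.

Each label has a role $r$ and a *phase* $\theta\in\mathbb Z/3\mathbb Z$.

- A hub label is a pair $(r,\theta)$. It *displays* $\#$.
- A cell label is a tuple $(r,\theta,c,c')$, with *inputs* $c,c'\in\mathcal C\cup\{\#\}$. It displays $F(c,c')$.

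For a label $a$ with role $r$ and phase $\theta$, let $L_a$ be the set of labels of phase $\theta$ whose role immediately precedes $r$. Let $R_a$ be the set of labels of phase $\theta-1$ whose role immediately follows $r$. If $a$ is a cell label, we further require members of $L_a$ to display $c$ and members of $R_a$ to display $c'$. Put $C_a=L_a\cup R_a$.

These sets satisfy a separation property:

(S) For distinct labels $a,a'$ of one type, $C_{a'}$ is disjoint from $L_a$ or from $R_a$.

If the roles differ, this holds because they share at most one neighbour. If the roles agree, the labels differ in phase or in an input.

The requirements of $a$ are $z(L_a)-2/5$, $z(R_a)-2/5$ and $g_a(z)$, where
$$g_a(b)=\begin{cases}1&\text{if }b\in R_a,\\-9/10&\text{if }b\in L_a,\ a\text{ is a hub label and }b\text{ displays a marked symbol},\\-1&\text{for other }b\in L_a,\\-4&\text{if }b\notin C_a.\end{cases}$$
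Take $\kappa=1/20$, and define the game by (3) and (4).

Let $Z_a$ be the set of beliefs at which all three requirements are at least $1/\sigma$. Then (H2) is immediate, and (S) makes the sets $Z_a$ disjoint. If $a$ has role $r'$, then $h_{r,r'}\ge0$ on $C_a$, and $h_{r,r'}=1$ on all of $L_a$ or all of $R_a$. So $h_{r,r'}\ge2/5-1/5>3\kappa$ on $Z_a$, which is (H3).

### F.3 If the machine halts

Take a table from Lemma 3(a) with period $T$ and with $\ell+1$ divisible by six. Choose a directed walk of roles $r_0,\dots,r_{\ell+1}$ that is at the hub exactly at its two ends.

The population has one hub player and $T$ lanes, numbered $m=1,\dots,T$. Each lane has cell players at positions $1,\dots,\ell$. The hub player occupies positions $0$ and $\ell+1$ of every lane. Positions $j$ and $j+1$ are joined with weight $1+j\varepsilon$. Add committed opponents so that each adaptive player meets adaptive players with conditional probability $p$. By (3), her payoffs are then those of $u$ against her adaptive neighbours.

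At step $t$, the positions $j\equiv t\pmod2$ revise. With $k=(t-j)/2$, we prescribe for position $j$ of lane $m$ the label
$$\big(r_j,\ k\bmod 3,\ c(j-1,k+m),\ c(j+1,k+m-1)\big),$$
which displays $c(j,k+m)$. For the hub we prescribe phase $k\bmod 3$. This is the same at her two positions, because $6$ divides $\ell+1$. The prescription has period $6T$.

Let $a$ be a reviser's prescribed label. Her left neighbours play labels in $L_a$, and her right neighbours play labels in $R_a$. For small $\varepsilon$, each side has probability above $2/5$.

For a cell, $g_a>0$ because her right link is heavier than her left link. For the hub, at least one of her $T$ left neighbours displays a marked symbol. So before normalisation $g_a\ge1/10-T\ell\varepsilon$, which is positive for small $\varepsilon$.

Thus $a$ earns $24$ and beats its twins. By (S), every other action earns at most $40\cdot\frac35-16+4=12$. The prescription is therefore a revision cycle. All comparisons are strict, so it remains one when contact with committed players is slightly increased. This proves (i).

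### F.4 If the machine does not halt

Take any population with $p_{\max}\le p$, any admissible rates, and a realisation on which Lemma 2 holds. It suffices to show that $V$ is empty. Suppose not.

Discard an initial stretch of time, so that only members of $V$ show labels and each has a fixed role. Write $j\to i$, and call this a *link*, if $i,j\in V$, $p_{i,j}>0$ and the role of $j$ immediately precedes that of $i$.

**Step 1: moves and faults.** Suppose that $i$ shows $a'$ in a late period $t$, and that the next label she shows is $a\ne a'$, in period $t'$. By (S), $g_a(\hat z_{t,i})\le3/5-8/5=-1$, so $g_a(\hat z_{t+1,i})\le0$. By averaging, $g_a(\hat y_{n,i})>0$ for some $t<n<t'$.

Declare that $i$ *moves* to $a$ in this period $n$, and *holds* $a$ until her next move. Order simultaneous moves arbitrarily. A player who shows a label holds it and does not move in that period.

For a player who moves infinitely often, call each move a *check*. Any other player in $V$ is *resting*. A resting player shows her final label $a$ infinitely often, so by averaging $g_a(\hat y_{n,i})>0$ in arbitrarily late periods. Choose one such period, later than all moves of all resting players, as her only check.

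At a move or check of $i$ with label $a$, a linked player $j$ causes a *fault* unless $j$ shows a label in $C_a$. If $i$ is a hub and $j$ shows a label in $L_a$ displaying a marked symbol, then $j$ gives a *report*.

By Lemma 2(a), $g_a(x_{n,j})\le g_a(b)$ if $j$ shows $b\in C_a$. For every other adaptive $j$, we have $g_a(x_{n,j})\le-4+5\kappa\le-3$. Let $e_{i,j}$ and $\beta_{i,j}$ be the indicators of a fault and of a report, and put
$$\Delta_i=\sum_{j:\,i\to j}p_{i,j}-\sum_{j:\,j\to i}p_{i,j}.$$
Since $g_a(\hat y_{n,i})>0$, every check of $i$ satisfies
$$\Delta_i+\frac1{10}\sum_jp_{i,j}\beta_{i,j}-2\sum_jp_{i,j}e_{i,j}>0,\tag{6}$$
where the sums run over linked players.

From now on, $e_{i,j}$ and $\beta_{i,j}$ denote the limits of their averages over the checks of $i$ up to period $n$. We take these limits along one subsequence on which all of them exist. The left side of (6) takes finitely many values, so (6) remains strict in the limit. Give the link $j\to i$ the *length* $e_{i,j}+e_{j,i}$.

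**Step 2: reports require faults.** We prove the following.

*Claim.* Let $i_0\to i_1\to\dots\to i_{\ell+1}$ have hubs at its ends, cells in between, and total length $\varepsilon$. Then $\beta_{i_{\ell+1},i_\ell}\le12\varepsilon$.

We treat the two ends as separate positions even if they are the same player. We may assume that $\varepsilon<1/12$.

On a link $j\to i$, a fault-free check of $i$ requires equal phases, whereas a fault-free check of $j$ requires different phases. A link between two resting players therefore has length at least $1$. So someone on the path moves infinitely often.

Count events up to period $n$, along the chosen subsequence. Let $N_j$ be the number of moves of $i_j$, and let $N=\max_jN_j$, which tends to infinity. Let $E$ be the number of faults on the links of the path that occur at moves. Then $E\le(\varepsilon+o(1))N$. Below, $O(1)$ terms may depend on the path but not on $n$.

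A *spell* at position $j$ runs from one move of $i_j$ to her next, both included. It is *clean* if, during it, no fault occurs on a path link at position $j$ at a move of either endpoint. Each fault lies in at most two spells of the mover and one spell of the other endpoint. So at most $3E$ completed spells are unclean.

*(a) During a clean spell, each path neighbour moves.* Suppose that the spell begins with a move to phase $\theta$. At that moment the left neighbour holds phase $\theta$ and the right neighbour holds phase $\theta-1$. Any move during the spell gives the left neighbour phase $\theta+1$, or the right neighbour phase $\theta$.

At the closing move, the new phase equals the left neighbour's phase and exceeds the right neighbour's by one. If a path neighbour has not moved, the new phase is therefore $\theta$, and then no path neighbour has moved. The new label has the same role and phase as the old one and, for a cell, the same inputs. This is impossible, since a move changes the label.

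By (a), $N_{j\pm1}$ is at least the number of clean spells at position $j$. Applying this from a position where $N_j=N$ to the end of the path gives, for large $n$,
$$N_{\ell+1}\ge N-3E-O(1)\ge N/2.\tag{7}$$

*(b) Few spells have incomplete chains.* A spell at position $j\ge1$ is *regular* if it is clean and $i_{j-1}$ moves exactly once during it. A clean spell that is not regular contains an entire spell of position $j-1$ during which $i_j$ does not move. That spell is unclean by (a). So at most $6E$ completed spells are not regular.

The *predecessor* of a regular spell is the spell at position $j-1$ that ends during it. It exists, apart from at most one initial exception at each position. Distinct spells have distinct predecessors.

From a spell at position $\ell+1$, follow predecessors as long as the spells are regular. Its chain is *complete* if it contains a regular spell at every position $\ell+1,\dots,1$. Distinct chains are disjoint, so at most $6E+O(1)$ are incomplete.

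*(c) Between two reports lies an incomplete chain.* Suppose that $T\ge1$ consecutive spells at position $\ell+1$ have complete chains. The predecessors of consecutive regular spells are consecutive. So for each $1\le j\le\ell+1$ we obtain consecutive moves $m(j,0),\dots,m(j,T)$ of $i_j$, all free of faults on the path.

By regularity, at $m(j,k)$ with $j\ge2$, the left neighbour holds the label she took at $m(j-1,k)$. At $m(j,k)$ with $j\le\ell$ and $k\ge1$, the right neighbour holds the label she took at $m(j+1,k-1)$.

Let $c(j,k)$ be the symbol displayed by the label taken at $m(j,k)$. Let $c(j+1,-1)$ be the right neighbour's displayed symbol at $m(j,0)$. Hubs display $\#$, so rows $0,\dots,T$ are correct rows of a table.

By Lemma 3(b), rows $0$ and $T$ are not both marked. Hence $i_\ell$ cannot give reports at both $m(\ell+1,0)$ and $m(\ell+1,T)$.

By (b) and (c), $i_\ell$ gives at most $6E+O(1)$ reports to $i_{\ell+1}$. Dividing by $N_{\ell+1}$ and using (7) proves the claim.

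**Step 3: adding up.** Put $\varphi(i)=0$ for each hub in $V$. For a cell $i$, let $\varphi(i)=\min\{1,12D_i\}$. Here $D_i$ is the least length of a directed path from a hub to $i$ through cells, and $D_i=\infty$ if there is no such path. Every link $j\to i$ satisfies
$$\beta_{i,j}+\varphi(i)\le\varphi(j)+12(e_{i,j}+e_{j,i}).\tag{8}$$
If $i$ is a cell, then $\beta_{i,j}=0$ and this is the triangle inequality. If $i$ is a hub, it is trivial when $\varphi(j)=1$ and follows from the claim otherwise.

Let $\mathcal R=\sum p_{i,j}\beta_{i,j}$ and $\mathcal E=\sum p_{i,j}e_{i,j}$, both summed over ordered pairs of linked players. Multiplying (8) by $p_{i,j}$ and summing over links gives
$$\mathcal R\le\sum_{i\in V}\varphi(i)\Delta_i+12\,\mathcal E .$$

Now multiply (6) by $10-\varphi(i)$ and sum over $V$. This multiplier is at least $9$, and it equals $10$ for hubs, who alone receive reports. Since $\sum_i\Delta_i=0$, we obtain
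$$\mathcal R>\sum_{i\in V}\varphi(i)\Delta_i+18\,\mathcal E .$$
The two inequalities contradict each other. So $V$ is empty, and $p$ is safe by Lemma 2(b). This proves (ii). □

## Appendix G Proof of Proposition 5

Suppose that such an algorithm exists. Given a machine, construct the game $\pi$ of Appendix F. Let $\mathcal A$ be the semialgebraic set that the algorithm outputs for games of its size.

If the machine halts, the revision cycle of Appendix F.3 persists in a neighbourhood of $\pi$. So $\mathcal A$ has measure zero in that neighbourhood, and $\pi$ is not in the closure of the interior of $\mathcal A$.

If the machine does not halt, consider the base games $u'$ near $u$ that satisfy
$$u'(\text{twin for }(a,g),b)>u'(a,b)-g(b)$$
for every twin and every $b$. They form an open set with $u$ in its closure. Each satisfies (H1)–(H3) with the same sets $Z_a$, and Appendix F.4 uses the payoffs only through these conditions. Since (3) is a linear bijection, $\pi$ is in the closure of an open set of games in which $p$ is safe.

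In that open set, the complement of $\mathcal A$ is null. Being semialgebraic, it is nowhere dense there. So $\pi$ is in the closure of the interior of $\mathcal A$.

Whether a rational point lies in the closure of the interior of $\mathcal A$ is a first-order statement about the ordered field of real numbers. Such statements are decidable (Tarski, 1951). We could therefore decide the halting problem, a contradiction. □
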